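Claude

*Autonomous unpublished manuscript*

*Statistics*

# The price of model selection in estimating the density of the regression noise

**Abstract.** We prove an oracle inequality for the error density of a homoscedastic regression, valid for every design and every countable collection of linear models. For a density of smoothness $\alpha\ge1$, a model with dimension $D$, complexity weight $\Delta$ and approximation error $d$ costs $(d^2+(\sqrt{D\Delta}+\Delta)/n)^{\min(\alpha,2)}+(D/n)^\alpha$. This improves Plancade's bound $d^2+D/n$, obtained for polynomial collections. The first term is optimal up to a constant, and the second up to a logarithmic factor.

**Résumé. Le prix de la sélection de modèle pour l'estimation de la densité du bruit de régression.** Nous établissons une inégalité d'oracle d'ordre supérieur, valable pour tout plan d'expérience et toute collection dénombrable de modèles linéaires, ainsi que les minorations correspondantes.

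## Version française abrégée

On cherche la densité $f$ des erreurs à partir des observations $Y_i=b(X_i)+\epsilon_i$. Pour chaque bande de fréquences, un modèle de régression est choisi à l'aide de réponses volontairement brouillées. La fonction caractéristique empirique des résidus est ensuite corrigée du bruit de prédiction. Le Théorème 5.1 majore le risque de l'estimateur obtenu. Le Théorème 5.2 montre que le coût de l'approximation et celui de la sélection sont exacts à une constante près.

## 1. Introduction

We observe
$$Y_i=b(X_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $b$ is unknown and the errors are i.i.d. and centered. Our aim is to estimate their density $f$. Given collections of linear models $\mathcal M$ for $b$ and $\Sigma$ for $f$, Plancade [12, Theorem 5.1] bounds the integrated quadratic risk by a multiple of
$$\inf_{S\in\Sigma}\Big[d^2(f,S)+\frac{\dim S}n\Big]+\inf_{m\in\mathcal M}\Big[d^2(b,m)+\frac{D_m}n\Big].\tag{2}$$
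Her design has a density bounded above and below on $[0,1]$. The collection $\mathcal M$ is polynomial and lies in a space of dimension less than $\sqrt n$. A pointwise version appears in [13].

The bound (2) charges the whole risk of estimating $b$, and in particular settings this is known to be too much. Efromovich [5] attains the rate and the constant of direct observation when $b$ and the design density are differentiable and $f$ is twice differentiable. Györfi and Walk [8] and Samb [15] treat twice differentiable densities with several covariates, using partitioning or kernel residuals. For a single linear model of large dimension, Mammen [10] describes the bias of the residual distribution, and El Karoui and Purdom [6] propose a Gaussian deconvolution of prediction errors. For the noise variance, the effect of a rough $b$ is studied in [19,1], and that of variable selection in [7]. To our knowledge, the optimal form of (2) has not been determined.

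We show that, if $f$ has Sobolev smoothness $\alpha\geq 1$, the second infimum in (2) can be replaced by
$$\inf_{m\in\mathcal M}\Big[\Big(d_n^2(b,m)+\frac{\sqrt{D_m\Delta_m}+\Delta_m}{n}\Big)^{\min(\alpha,2)}+\Big(\frac{D_m}n\Big)^{\alpha}\Big],$$
where $d_n$ is the empirical distance and $\sum_me^{-\Delta_m}\le1$. The design and the models are arbitrary, the collection may be exponentially large, and $\alpha$ is unknown. The first parenthesis has the form of the separation rate of the adaptive tests of Baraud, Huet and Laurent [2]. We also prove lower bounds for each term.

The main difficulty is that a model chosen from a large collection overfits the errors. With an arbitrary fixed design, a model chosen on one half of the sample need not fit the other half. We therefore select on randomized responses, an idea taken from selective inference [16,9]. Our randomization multiplies the conditional density of each error by a quadratic polynomial, so that the selection bias is as smooth as $f$. The reweighting lemma of [4] and the partition theorem of [11] replace the assumptions on the design.

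## 2. Notations and estimators

We write $|\cdot|$ for the modulus or the Euclidean norm, $\|\cdot\|$ for the norm of $L^2(\mathbb R)$, $\|\cdot\|_A$ for that of $L^2(A)$, and $\|\cdot\|_{(x)}$ for that of $L^x(\mathbb P)$. Let $\varphi(t)=\mathbb Ee^{\mathrm it\epsilon_1}$, $\sigma^2=\mathbb E\epsilon_1^2$ and $d(f,S)=\inf_{s\in S}\|f-s\|$. Orthogonal projections are denoted by $\Pi$.

Functions of the covariate are identified with their vectors of values at $X_1,\dots,X_n$. Thus a model $m$ is a subspace of $\mathbb R^n$ of dimension $D_m$, and $d_n^2(b,m)=|b-\Pi_mb|^2/n$. We add the constants to every model, and we add the model of constants to $\mathcal M$ with weight $0$. This affects only the constant in Theorem 5.1.

Below, $M\ge1+\max_i|b(X_i)|$, and $K$ is a sufficiently large numerical constant.

**Step 1: randomized responses.** Draw independently $\tilde Y_i\in\{-2M,0,2M\}$ with
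$$\mathbb P(\tilde Y_i=\pm2M\mid Y_i=y)=\frac{(y\pm M)^2+M^2}{8M^2},\qquad \mathbb P(\tilde Y_i=0\mid Y_i=y)=\frac{2M^2-y^2}{4M^2}.\tag{3}$$
For $|y|\le M$ these probabilities lie in $[1/8,5/8]$. The conditional mean is $y$ and the conditional variance is $2M^2$. Independently, draw a partition $\mathcal P_0$ of $\{1,\dots,n\}$ into three sets, using i.i.d. uniform labels.

**Step 2: one model for each frequency band.** Let $T$ range over the numbers $1,2,4,\dots$ with $T^2\le2^{-13}n$. Put $A_1=[-1,1]$, and $A_T=\{T/2<|t|\le T\}$ for $T>1$. Define
$$\mathcal M_T=\{m:D_m\le2^{-13}nT^{-2}\},\qquad x_m=\Delta_m+2\ln n,\qquad \mathrm{pen}(m)=\frac{\sqrt{D_mx_m}+x_m}n .$$
Let $\hat m_T$ minimize over $\mathcal M_T$ the criterion
$$\mathrm{crit}(m)=\frac{|\tilde Y-\Pi_m\tilde Y|^2}{n-D_m}+KM^2\,\mathrm{pen}(m).$$

**Step 3: a balanced partition.** Fix $T$ and $m\in\mathcal M_T$, and put $\mu=2^{-8}T^{-2}$. By (T1) of Section 4, there is $\omega\in[0,1]^n$ with two properties. The set $I=\{i:\omega_i=1\}$ omits at most $D_m/\mu\le n/32$ indices. The rows $z_i$ of an orthonormal basis matrix of $\mathrm{diag}(\omega)m$ satisfy $|z_i|^2\le\mu$. Note that $\sum z_iz_i^\top=\mathrm{Id}$ and $\sum|z_i|^2\le D_m$.

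Call a partition $(J_1,J_2,J_3)$ *balanced* if $G_k=\sum_{j\in J_k}z_jz_j^\top\succeq\mathrm{Id}/6$ for each $k$. One exists by (T2), since $(3^{-1/2}+2^{-4})^2<5/12$. We use $\mathcal P_0$ if it is balanced, and otherwise a balanced partition depending only on $(m,T)$. Put $I_k=I\cap J_k$. As $m$ contains the constants, $\sum_{j\in J_k}\omega_j^2\ge|\omega|^2/6$, and therefore $\#I_k\ge n/8$.

**Step 4: corrected residuals.** Fix $k$, with indices taken modulo 3. For $i\in I\setminus J_{k+1}$ and $j\in J_{k+1}$, let
$$W_{ij}=\omega_jz_i^\top G_{k+1}^{-1}z_j,\qquad e_i=Y_i-\sum_jW_{ij}Y_j .$$
Let $\mathcal Q$ be the set of Borel functions from $[-1,1]\setminus\{0\}$ to the closed complex disc of radius $1/2$, with the supremum distance. For $q\in\mathcal Q$, $|t|\le T$ and $H\in\{I_k,I_{k+2}\}$, put
$$\psi_i(t;q)=\prod_j\big(1-t^2W_{ij}^2\,q(-tW_{ij})\big),\qquad \Phi_H(t;q)=\frac1{\#H}\sum_{i\in H}\frac{e^{\mathrm it(e_i-\bar e)}}{\psi_i(t;q)} .$$
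A bar denotes the mean over $H$, and factors with $tW_{ij}=0$ equal 1.

Let $\Gamma q(s)$ be the point of the disc nearest to $(1-\Phi_{I_{k+2}}(s;q))/s^2$. By Lemma 4.3, $\Gamma$ has a unique fixed point $\hat q$. Recalling that $W$, $e$ and $\hat q$ depend on $k$, we set
$$\Phi_{m,T}(t)=\sum_{k=1}^3\frac{\#I_k}{\#I}\,\Phi_{I_k}(t;\hat q).$$

**Step 5: the density.** Let $\Phi=\Phi_{\hat m_T,T}$ on each $A_T$, and $\Phi=0$ elsewhere. Let $\tilde f$ be the real part of its inverse Fourier transform, and let $\hat A=1+\int_{|t|\le\ln n}|\Phi|$. The estimator is $\hat f=\Pi_{\hat S}\tilde f$, where
$$\hat S=\arg\min_{S\in\Sigma}\Big[\|\tilde f-\Pi_S\tilde f\|^2+K\hat A\,\frac{\dim S}n\Big].$$

## 3. Assumptions

Let $\mathcal F(\alpha,R)$ be the set of centered densities supported in $[-1,1]$ such that $\int(1+t^2)^\alpha|\varphi(t)|^2dt\le R^2$.

- $H_{\rm frame}$: the $X_i$ are arbitrary fixed points of an arbitrary set, $\max_i|b(X_i)|\le M-1$, and $f\in\mathcal F(\alpha,R)$ for some $\alpha\ge1$.
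- $H_{\rm mod}$: $\mathcal M$ is countable and $\sum_me^{-\Delta_m}\le1$. The collection $\Sigma$ consists of at most $n^r$ finite-dimensional subspaces of $L^2(\mathbb R)$.

Random designs independent of the errors are covered by conditioning. The proof in [12] uses the Lipschitz property of $f$ on the whole line, which implies our condition on $f$ with $\alpha=1$.

Unlike [12], we require $b$ to be bounded, but the bound need not be known. Indeed, the choice $M=\lceil\max|Y_i|\rceil+2$ takes at most three values, all admissible, and the resulting risk is at most the sum of the three risks.

We put $\kappa=\min(\alpha,2)$. The constants $c,C>0$ depend only on $(\alpha,R,M,r)$, and also on $\gamma$ in Theorem 5.2. In the proofs we take $n$ large. This loses nothing in Theorem 5.1, because (5) below gives $|\Phi|\le2$ and hence $\|\hat f\|^2\le C\sqrt n$.

## 4. Tools

Besides the inequalities of Hoeffding and Talagrand, we use the following results.

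**(T1)** [4, Lemma 1]. For a $D$-dimensional subspace $m\subset\mathbb R^n$ and $\mu>0$, there is $\omega\in[0,1]^n$, with at most $D/\mu$ entries different from 1, such that the projection on $\mathrm{diag}(\omega)m$ has diagonal entries at most $\mu$.

**(T2)** Suppose that $\sum z_iz_i^\top=\mathrm{Id}$ in dimension $D$ and that $|z_i|^2\le\mu$. Some partition into three sets satisfies $G_k\preceq(3^{-1/2}+\sqrt\mu)^2\,\mathrm{Id}$ for all $k$ [11, Corollary 1.5]. The partition $\mathcal P_0$ is balanced with probability at least $1-3De^{-1/(24\mu)}$ [17, Theorem 1.1].

**(T3)** [14, Theorem 1.1]. If $\varepsilon$ has independent centered coordinates bounded by 1, then for every matrix $B$, with probability at least $1-2e^{-x}$,
$$|\varepsilon^\top B\varepsilon-\mathbb E\varepsilon^\top B\varepsilon|\le K_0(\|B\|_{\rm HS}\sqrt x+\|B\|_{\rm op}x).$$
Here and below $K_0$ denotes a numerical constant.

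**(T4)** For a smooth $F:[-1,1]^n\to\mathbb C$ and $x\ge2$,
$$\|F(\epsilon)-\mathbb EF(\epsilon)\|_{(x)}\le K_0\sqrt x\Big[\big\||\nabla F(\epsilon)|\big\|_{(x)}+\Big(\sum_j\|\partial_j^2F\|_\infty^2\Big)^{1/2}\Big].$$
This follows from the moment form of the Efron–Stein inequality [3, Theorem 15.5], because resampling $\epsilon_j$ changes $F$ by at most $2|\partial_jF(\epsilon)|+2\|\partial_j^2F\|_\infty$.

**Lemma 4.1.** *Let $\varepsilon_1,\dots,\varepsilon_n$ be independent, with densities bounded by $A$. Let $\beta_i$ be deterministic functions, bounded by $3/n$ and vanishing outside $[-U,U]$, where $U\le\sqrt n$. Put $N(t)=\sum_i\beta_i(t)(e^{\mathrm it\varepsilon_i}-\mathbb Ee^{\mathrm it\varepsilon_i})$. For a closed subspace $E$ of $L^2(\mathbb R;\mathbb C)$ and $0<y\le\sqrt n$, with probability at least $1-e^{-y}$,*
$$\|\Pi_EN\|^2\le K_0\,[\min(U,A\dim E)+(1+A)y]/n .$$

**Proof.** We have $\mathbb E\|N\|^2\le18U/n$. For $\|s\|=1$, Plancherel's formula gives
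$$\mathbb E|\langle N,s\rangle|^2\le2\pi A\sum_i\|\beta_is\|^2\le18\pi A/n.$$
Hence $\mathbb E\|\Pi_EN\|^2\le18\pi A\dim E/n$. Each summand of $N$ has norm at most $6\sqrt{2U}/n$. Talagrand's inequality [3, Theorem 12.5] therefore yields, with the stated probability,
$$\|\Pi_EN\|\le2\mathbb E\|\Pi_EN\|+K_0\big(\sqrt{Ay/n}+y\sqrt U/n\big).$$
It remains to use $Uy\le n$. □

Put $\rho_m=d_n^2(b,m)+\mathrm{pen}(m)$.

**Lemma 4.2.** *With probability at least $1-Cn^{-2}$, we have $\rho_{\hat m_T}\le C\rho_m$ for all $T$ and all $m\in\mathcal M_T$.*

**Proof.** The coordinates of $\tilde\epsilon=\tilde Y-b$ are independent, centered and bounded by $3M$. They have the common variance $\tilde\sigma^2=\sigma^2+2M^2$. With $s^2=|\tilde\epsilon|^2/n$ and $h_m=b-\Pi_mb$,
$$|\tilde Y-\Pi_m\tilde Y|^2-(n-D_m)s^2=|h_m|^2+2\langle h_m,\tilde\epsilon\rangle+D_m(s^2-\tilde\sigma^2)+\big(D_m\tilde\sigma^2-|\Pi_m\tilde\epsilon|^2\big).$$
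Apply Hoeffding's inequality to $\langle h_m,\tilde\epsilon\rangle$ at level $x_m$ and to $s^2$ at level $2\ln n$. Apply (T3) to the last term at level $x_m$. With the stated probability, for all $m$, the last three terms have total modulus at most $|h_m|^2/2+K_0M^2n\,\mathrm{pen}(m)$.

Since $D_m\le n/2$ on $\mathcal M_T$, taking $K\ge2K_0+1$ gives $\rho_m/2\le\mathrm{crit}(m)-s^2\le C\rho_m$, and the lemma follows. □

We now fix $T$, a deterministic $m\in\mathcal M_T$ and $k$, and we condition on $\mathcal P_0$. We abbreviate $D=D_m$, $d=d_n(b,m)$, $x=x_m$ and $\rho=\rho_m$.

If $g\in m$, then $\omega_jg_j=z_j^\top\theta$ for some $\theta$, so that $\sum_jW_{ij}g_j=g_i$. The definition of $W$ also gives
$$\|W\|_{\rm op}\le6,\qquad\sum_jW_{ij}^2\le6|z_i|^2,\qquad\sum_iW_{ij}^2\le36|z_j|^2.\tag{4}$$
In particular $t^2\sum_jW_{ij}^2\le6/256$ for $|t|\le T$, so $\psi_i$ is well defined and has modulus at least $1/2$. Differentiating along a segment in $\mathcal Q$, we get
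$$|\psi_i(t;q)^{-1}|\le2,\qquad|\psi_i(t;q)^{-1}-\psi_i(t;q')^{-1}|\le24t^2|z_i|^2\|q-q'\|_\infty.\tag{5}$$

On either set $H$, put $\xi_i=\sum_jW_{ij}\epsilon_j$, $u_i=b_i-\sum_jW_{ij}b_j$, $v=u-\bar u$ and $\zeta=\bar\epsilon-\bar\xi$. Then
$$e_i-\bar e=\epsilon_i+v_i-\xi_i-\zeta.$$
Since $W$ reproduces $m$, we have $|v|\le7\sqrt n\,d$. As $\bar v=0$, the mean $\chi(t)$ of the $e^{\mathrm itv_i}$ satisfies
$$|\chi(t)-1|\le Ct^2d^2.\tag{6}$$
We always have $|\xi|\le6\sqrt n$ and $|\zeta|\le C$. By (4), (T3) and Hoeffding's inequality,
$$\big\||\xi|\big\|_{(x)}\le C\sqrt{D+x},\qquad\|\bar\epsilon\|_{(2x)}+\|\bar\xi\|_{(2x)}\le C\sqrt{x/n}.\tag{7}$$
Finally, $q_0(s)=(1-\varphi(s))/s^2$ belongs to $\mathcal Q$, and $\psi_i(t;q_0)=\mathbb Ee^{-\mathrm it\xi_i}$.

**Lemma 4.3.** *The map $\Gamma$ is a contraction of $\mathcal Q$ with ratio at most $1/2$, and $\big\|\|\hat q-q_0\|_\infty\big\|_{(x)}\le C(d^2+\sqrt{x/n})$.*

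**Proof.** The first claim follows from (5), since $24\mu<1/2$. With $H=I_{k+2}$, it implies
$$\|\hat q-q_0\|_\infty\le2\sup_{0<|s|\le1}s^{-2}|\Phi_H(s;q_0)-\varphi(s)|.$$
We may assume $d\le1$. Put $Z_i=e^{\mathrm is(\epsilon_i+v_i-\xi_i)}/\psi_i(s;q_0)$ and $F_s=\bar Z-\mathrm is\zeta$. Then $\mathbb EF_s=\varphi(s)\chi(s)$ and $|Z-\mathbf 1|\le C|s|\sqrt n$.

The gradient of $F_s$ with respect to the errors in $H$ is $\mathrm is(Z-\mathbf 1)/\#H$. With respect to those in $J_{k+1}$ it is $-\mathrm isW^\top(Z-\mathbf 1)/\#H$, where $W$ is restricted to the rows in $H$. Moreover $|\partial_j^2F_s|\le Cs^2/n$ for all $j$. Thus (T4) gives
$$\|s^{-2}(F_s-\mathbb EF_s)\|_{(x)}\le C\sqrt{x/n}.$$

The function $s\mapsto F_s-\mathbb EF_s$ and its first derivative vanish at 0, and its third derivative is bounded by $Cn^{3/2}$. Its quotient by $s^2$ is therefore $Cn^{3/2}$-Lipschitz. Using a grid of mesh $n^{-2}$ and $x\ge2\ln n$, we obtain the same moment bound for the supremum over $s$.

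Lastly, $\Phi_H(s;q_0)=e^{-\mathrm is\zeta}\bar Z$ differs from $F_s$ by at most $Cs^2|\zeta|$, because $|\bar Z-1|\le C|s|$ and $|\zeta|\le C$. We conclude by (6) and (7). □

We next describe the effect of the randomization. By (3), $\mathbb P(\tilde Y_i=\tilde y\mid\epsilon_i=w)$ is a polynomial $p_0+p_1w+p_2w^2$, whose coefficients depend on $i$ and $\tilde y$. Given $\tilde Y$, the errors are therefore independent, with densities
$$f_i(w)=f(w)\big[1+c_{i1}w+c_{i2}(w^2-\sigma^2)\big]\le5f(w),\qquad c_{il}=\frac{p_l}{p_0+p_2\sigma^2}.\tag{8}$$
Each $c_{il}$ is a bounded function of $\tilde Y_i$. It is centered, since $\sum_{\tilde y}p_l=0$ for $l=1,2$.

Let $\phi_1$ and $\phi_2$ be the Fourier transforms of $wf(w)$ and $(w^2-\sigma^2)f(w)$, and put $\Lambda=|\varphi|+|\phi_1|+|\phi_2|$. Multiplication by a smooth compactly supported function is bounded on Sobolev spaces, so
$$\int(1+t^2)^\alpha\Lambda^2\le C,\qquad\sum_TT^{2\alpha}\|\Lambda\|_{A_T}^2\le C,\qquad\int\Lambda\le C.\tag{9}$$
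For $i\in H=I_k$, put $a_i(t)=e^{\mathrm it(v_i-\xi_i)}/\psi_i(t;\hat q)$, and write $\zeta_k$ for the corresponding $\zeta$. Define
$$N_{m,T}(t)=\frac1{\#I}\sum_{k=1}^3e^{-\mathrm it\zeta_k}\sum_{i\in I_k}a_i(t)\big(e^{\mathrm it\epsilon_i}-\mathbb E[e^{\mathrm it\epsilon_i}\mid\tilde Y]\big).$$

**Proposition 4.4.** *The function $B_{m,T}=\Phi_{m,T}-\varphi-N_{m,T}$ satisfies $|B_{m,T}|\le C\Lambda$ on $A_T$. With probability at least $1-Cn^{-3/2}$, for all $T$ and all $m\in\mathcal M_T$,*
$$\|B_{m,T}\|_{A_T}\le C\|\Lambda\|_{A_T}\Big[\min(1,T^2\rho_m)+T\sqrt{(\ln n)/n}\Big].$$

**Proof.** By (8), $B_{m,T}$ is the average over $k$, with weights $\#I_k/\#I$, of
$$\varphi\,(e^{-\mathrm it\zeta}\bar a-1)+\sum_{l=1}^2\phi_l\,e^{-\mathrm it\zeta}\,\overline{c_la},\tag{10}$$
where bars denote means over $I_k$. The first claim follows from $|a_i|\le2$.

Fix $t\in A_T$, and write $\mathcal O$ for any variable whose $L^x(\mathbb P)$ norm is at most $CT^2\rho$. Let $a_i^0$ be defined as $a_i$, with $q_0$ in place of $\hat q$. By (5), replacing $a$ by $a^0$ changes $\bar a$ and $\overline{c_la}$ by at most $CT^2(D/n)\|\hat q-q_0\|_\infty$. This is $\mathcal O$ by Lemma 4.3.

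By (5) with $q'=0$, we have $|a_i^0-1|\le CT(|v_i|+|\xi_i|+|z_i|)$. Hence (7) gives
$$\frac{\sqrt x}n\,\big\||a^0-\mathbf 1|\big\|_{(x)}\le CT\,\frac{\sqrt x}n\big(\sqrt n\,d+\sqrt{D+x}\big)\le CT\rho.\tag{11}$$

The variable $F=\overline{a^0}+\mathrm it\bar\xi$ has mean $\chi(t)$ and gradient $-\mathrm itW^\top(a^0-\mathbf 1)/\#I_k$. By (4), $|\partial_j^2F|\le CT^2|z_j|^2/n$, and $\sum|z_j|^4\le D$. So (T4), (11) and (6) give $F=1+\mathcal O$. Expanding $e^{-\mathrm it\zeta}$ and using (7), we see that $\bar\xi$ cancels at first order:
$$e^{-\mathrm it\zeta}\bar a=1-\mathrm it\bar\epsilon+\mathcal O .$$

The variables $(c_{il})_{i\in I_k}$ are independent, centered, bounded and independent of $a^0$. Hoeffding's inequality and (11) give $\overline{c_la^0}=\bar c_l+\mathcal O$. Also $\|\zeta\bar c_l\|_{(x)}\le Cx/n$. Thus
$$e^{-\mathrm it\zeta}\,\overline{c_la}=\bar c_l+\mathcal O.$$

Averaging (10) over the three folds, we obtain
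$$B_{m,T}(t)=\frac1{\#I}\sum_{i\in I}\big[-\mathrm it\varphi(t)\epsilon_i+\phi_1(t)c_{i1}+\phi_2(t)c_{i2}\big]+\Lambda(t)\,\mathcal O .$$
The set $I$ omits at most $2^8T^2D$ indices. By Hoeffding's inequality, extending the sum to all $i\le n$ adds a term of $L^x(\mathbb P)$ norm at most $C\Lambda(t)T^2\sqrt{Dx}/n$, which is again $\Lambda(t)\mathcal O$.

The extended sum does not depend on $m$. With probability at least $1-Cn^{-2}$, it is bounded by $CT\Lambda(t)\sqrt{n\ln n}$ for all $T$ and $t\in A_T$. By the inequalities of Minkowski and Markov, the remainder has $L^2(A_T)$ norm at most $CT^2\rho\|\Lambda\|_{A_T}$, except with probability $e^{-x_m}$. Since $\sum_{T,m}e^{-x_m}\le Cn^{-2}\ln n$, a union bound and the first claim finish the proof. □

## 5. Main results

**Theorem 5.1.** *Under $H_{\rm frame}$ and $H_{\rm mod}$, the estimator $\hat f$, which uses neither $\alpha$ nor $R$, satisfies for all $n\ge2$*
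$$\begin{aligned}\mathbb E\|\hat f-f\|^2\le{}&C\inf_{S\in\Sigma}\Big[d^2(f,S)+\frac{\dim S}n\Big]+C\frac{\ln^2n}n\\&+C\inf_{m\in\mathcal M}\Big[\Big(d_n^2(b,m)+\frac{\sqrt{D_m\Delta_m}+\Delta_m}n\Big)^\kappa+\Big(\frac{D_m}n\Big)^\alpha\Big].\end{aligned}$$

For the converse, let the $X_i$ be i.i.d. uniform on $[0,1]^p$ and independent of the errors. For $l\le p$, let $m_l$ be the space of regular histograms with $D$ bins in the $l$-th coordinate. Let $\mathcal B$ be the set of functions bounded by 1 and lying within uniform distance $\delta$ of some $m_l$. Put
$$\Delta=\ln(2p),\qquad D_*=n^{\frac{2\alpha-1}{2\alpha+1}},\qquad\Psi=n^{-\frac{2\alpha}{2\alpha+1}}+\Big(\delta^2+\frac{\sqrt{D\Delta}+\Delta}n\Big)^\kappa .$$
Let $L=\ln(e+D/D_*)$ if $\alpha>1$, and $L=\ln n$ if $\alpha=1$.

**Theorem 5.2.** *Fix $\alpha\ge1$, $\gamma\in(0,1)$ and a sufficiently large $R$. For $n$ large, uniformly over even $D$ with $2\le D\le n^{1-\gamma}$, over $\Delta\le n$ and over $\delta\in[0,1]$,*
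$$c\Big[\Psi+\Big(\frac D{nL}\Big)^\alpha\Big]\le\inf_{\check f}\ \sup_{b\in\mathcal B,\ f\in\mathcal F(\alpha,R)}\mathbb E\|\check f-f\|^2\le C\Big[\Psi+\Big(\frac Dn\Big)^\alpha\Big].$$

**Remark 1.** Take $\alpha=1$ and a polynomial collection, with $\Delta_m=\ln\#\mathcal M$. Averaging Theorem 5.1 over a random design recovers (2) for bounded $b$, with remainder $\ln^2n/n$ in place of $1/n$. For every $\alpha>1$, both regression terms of (2) are raised to a higher power.

For example, let $b$ be $\beta$-Hölder on $[0,1]$, and use piecewise polynomials of dimension of order $D_*$. The rate $n^{-2\alpha/(2\alpha+1)}$ is then attained, for any design, as soon as $\beta\ge\alpha/(\kappa(2\alpha-1))$. The condition in [12] is $\beta\ge\alpha$. We claim no optimality for this consequence.

**Remark 2.** Consider $s$-sparse linear regression with $p$ covariates, a bounded mean and any design matrix. With $\Delta_m=D\ln(2ep/D)$ for supports of size $D$, Theorem 5.1 gives the rate
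$$n^{-2\alpha/(2\alpha+1)}+\big(s\ln(2ep/s)/n\big)^\kappa ,$$
without knowledge of $s$ and without a restricted eigenvalue condition. The procedure searches over all supports, and we make no claim of computational efficiency.

**Remark 3.** In Theorem 5.2 the minimax risk is exactly of order $\Psi$ whenever $D=O(D_*+\Delta)$. Otherwise the two bounds differ by a factor of order at most $L^\alpha$, a gap that we do not close. For $\alpha>1$, the rate of direct observation is attainable *if and only if*
$$D=O(D_*)\qquad\text{and}\qquad\delta^2+\frac{\sqrt{D\Delta}+\Delta}n=O\Big(n^{-\frac{2\alpha}{\kappa(2\alpha+1)}}\Big).$$
By comparison, (2) gives this rate only for $D=O(n^{1/(2\alpha+1)})$.

**Proof of Theorem 5.1.** Since $\|\hat f\|^2\le C\sqrt n$, we may discard events of probability $O(n^{-3/2})$. We thus assume the conclusions of Lemma 4.2 and Proposition 4.4. Let $N$ and $B$ equal $N_{\hat m_T,T}$ and $B_{\hat m_T,T}$ on each $A_T$, and vanish elsewhere. Denote by $\mathcal R$ the infimum over $m$ in the theorem, plus $\ln^2n/n$.

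*The bias.* Fix $m$, and let $r_m=d_n^2(b,m)+(\sqrt{D_m\Delta_m}+\Delta_m)/n$. If $m\in\mathcal M_T$, then $T^2D_m\le n$, so
$$T^2\rho_{\hat m_T}\le CT^2\rho_m\le CT^2r_m+CT\ln n/\sqrt n .$$
Moreover $\min(1,T^2r_m)^2\le T^{2\kappa}r_m^\kappa$. If $m\notin\mathcal M_T$, we use $|B|\le C\Lambda$ and $1\le CT^{2\alpha}(D_m/n)^\alpha$. Summing over $T$ with (9) gives $\|B\|^2\le C\mathcal R$. Outside the bands, the integral of $|\varphi|^2$ is at most $C/n$.

*The noise.* Condition on $(\tilde Y,\mathcal P_0)$. The selected models and their partitions are then fixed, and the errors are independent with densities bounded by $5\|f\|_\infty\le C$. For a given band and fold $k$, condition also on the errors outside $J_k$. This fixes $\hat q$ and $(a_i)_{i\in I_k}$. The factor $e^{-\mathrm it\zeta_k}$ does not change the norm, so Lemma 4.1 gives, with probability $1-O(n^{-2})$,
$$\|N\|_{A_T}^2\le C(T+\ln n)/n\quad\text{for all }T.$$
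Hence $\|N\|^2\le Cn^{-1/2}$, and the bands with $T^2<\ln n$ contribute at most $C\ln^2n/n$.

The partition $\mathcal P_0$ is independent of the selected models. By (T2), with probability $1-O(n^{-2})$ it is used in every band with $T^2\ge\ln n$. Let $N^\circ$ be the restriction of $N$ to these bands, with each $\zeta_k$ rounded to a multiple of $n^{-2}$. The rounding changes the function by $O(1/n)$ in $L^2$, and there are at most $e^{C\ln^2n}$ possible arrays of rounded values.

For a fixed array and a fixed fold, Lemma 4.1 now applies to all these bands together. We use it with $y=C\ln^2n$, and take a union bound over arrays, folds and pairs $S,S'\in\Sigma$. With probability $1-O(n^{-2})$,
$$\|\Pi_EN^\circ\|^2\le K_0\|f\|_\infty\frac{\dim S+\dim S'}n+C\frac{\ln^2n}n,\tag{12}$$
where $E$ is spanned by the Fourier transforms of the elements of $S+S'$. Altogether,
$$\Phi=\varphi+N^\circ+V,\qquad\|V\|^2\le C\mathcal R,\qquad\|N^\circ\|^2\le Cn^{-1/2}.\tag{13}$$

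*The choice of $S$.* Since $|\Phi|\le|N|+C\Lambda$, both $\hat A$ and $\|\hat f\|$ are at most $C$. Choose $U$, depending only on $R$, such that $\int_{|t|>U}|\varphi|\le1/2$. As $\|f\|_\infty\le\int|\varphi|$,
$$\hat A\ge\tfrac12+\|f\|_\infty-\sqrt{2U}\,\|\Phi-\varphi\|.$$
If $\hat A<\|f\|_\infty$, then (13) forces $\mathcal R\ge c$, and so $\|\hat f-f\|^2\le C\mathcal R$.

Suppose now that $\hat A\ge\|f\|_\infty$. For $S\in\Sigma$ and $s=\Pi_Sf$, the definition of $\hat S$ gives
$$\|\hat f-f\|^2\le\|s-f\|^2+2\langle\tilde f-f,\hat f-s\rangle+K\hat A\,(\dim S-\dim\hat S)/n .$$
Take $S'=\hat S$. By Plancherel's formula, the middle term is at most
$$\tfrac12\|\hat f-f\|^2+\tfrac12\|s-f\|^2+2\|\Pi_EN^\circ\|^2+2\|V\|^2.$$
For $K\ge2K_0$, the penalty absorbs the term in $\dim\hat S$ coming from (12). Therefore $\|\hat f-f\|^2\le C[d^2(f,S)+\dim S/n+\mathcal R]$. □

**Proof of Theorem 5.2.** The upper bound is Theorem 5.1, with $\Sigma$ the spaces of trigonometric polynomials on $[-1,1]$ of dimension at most $n$. We prove the lower bound term by term, with notation local to this proof. Let $f_0$ be the density proportional to $\exp(-\frac1{1-w}-\frac1{1+w})$ on $(-1,1)$.

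*(a) Selection and approximation.* As in variance estimation [19], we hide part of the noise in the regression function. For small $\tau>0$, let
$$f(w)=2f_0(2w)+\mathbf 1_{\alpha<2}\,\tau^{\alpha-1/2}h(w/\tau),\qquad g=\tfrac12\big[f(\cdot-\tau)+f(\cdot+\tau)\big].$$
Here $h\ne0$ is smooth, even, supported in $(-1/2,1/2)$ and of integral zero. Both densities belong to $\mathcal F(\alpha,R)$. The Fisher information of $f$ is bounded uniformly in $\tau$, since $\alpha\ge1$.

We have $\|f-g\|\ge c\tau^\kappa$. For $\alpha\ge2$ this follows from $2\pi\|f-g\|^2=\int|\varphi|^2(1-\cos t\tau)^2$. For $\alpha<2$, the three translates of the bump have disjoint supports, so $\|f-g\|\ge\tau^\alpha\|h\|-C\tau^2$.

Write $f(\cdot\mp\tau)=g\,(1\pm\ell)$. Then $\int g\ell=0$, and
$$\lambda:=\int g\ell^2\le\big\|\sqrt{f(\cdot-\tau)}-\sqrt{f(\cdot+\tau)}\big\|^2\le C\tau^2.$$

Under the null hypothesis, $b=0$ and the errors have density $g$. Under the alternative they have density $f$, and $b$ is random. We choose $l\le p$ uniformly, and give $b$ the values $(\tau\theta_j,-\tau\theta_j)$ on the $j$-th pair of bins of $m_l$, where the $\theta_j$ are independent uniform signs.

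Given $b$, the likelihood ratio is $\prod_i(1+\tau^{-1}b(X_i)\ell(Y_i))$. Under the null, the product of two such ratios has mean 1 if the coordinates differ, and $(1+2\lambda\langle\theta,\theta'\rangle/D)^n$ if they agree. The chi-square divergence of the mixture is therefore at most
$$p^{-1}\cosh(2n\lambda/D)^{D/2}\le p^{-1}\exp\{\min(n\lambda,\,n^2\lambda^2/D)\}.$$
It is at most 2 for $\tau^2=c(\sqrt{D\Delta}+\Delta)/n$ with $c$ small. By [18, Theorem 2.2], the risk is at least $c\tau^{2\kappa}$.

The same construction with one coordinate, $2n^2$ bins and $\tau=c\delta$ gives functions within $\delta$ of zero. It yields the bound $c\delta^{2\kappa}$.

*(b) The direct rate.* For a large integer $T$, $a=c_1T^{-\alpha}$ and $\omega\in\{0,1\}^T$, put
$$g_\omega(z)=\frac a{\sqrt T}\sum_{\nu=1}^T\omega_\nu e^{2\pi\mathrm i(T+\nu)z},\qquad h_\omega=\mathrm{Re}\Big(g_\omega-\int f_0g_\omega\Big),\qquad f_\omega=f_0(1+h_\omega).$$
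The integral is $O(T^{-A})$ for every $A$, and $\|h_\omega\|_\infty\to0$. The Sobolev norm of $f_0g_\omega$ of integer order $j$ is at most $C_jaT^j$. By interpolation, the even densities $f_\omega$ belong to $\mathcal F(\alpha,R)$.

The cosines are orthogonal on $[-1/2,1/2]$, where $f_0\ge c$. The Varshamov–Gilbert lemma thus provides $2^{T/8}$ of these densities, together with $f_0$, at mutual distances at least $ca$. By [18, Theorem 2.5], for small $c_1$ the risk is at least $cT^{-2\alpha}$ as soon as the corresponding laws of the data satisfy
$$\mathrm{KL}(P_\omega,P_0)\le Cc_1^2T+o(1).\tag{14}$$
For $b=0$ the divergence is at most $Cna^2$. The choice $T=\lceil n^{1/(2\alpha+1)}\rceil$ gives the bound $cn^{-2\alpha/(2\alpha+1)}$.

*(c) The dimension.* Let $b\in m_1$ have independent bin values with density $f_0$. We condition on a design with at most $k=\lceil2n/D\rceil\ge n^\gamma$ points in each bin, an event whose probability tends to 1. We call a quantity *negligible* if it is $O(n^{-A})$ for every $A$.

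Consider a bin with responses $y_1,\dots,y_l$, where $l\le k$. Put $y_0=0$ and $\varpi(y,\theta)=\prod_{j=0}^lf_0(y_j-\theta)$. For $0<\eta\le n^{-\gamma/3}$ and $u(w)=1-|w|$, define
$$Q(w)=\exp\frac{2\min(\eta,u(w)/4)^2}{u(w)^3},\qquad v(\theta)=\min\Big(\eta,\ \tfrac14\min_ju(y_j-\theta)\Big).$$
The formula for $f_0$ gives $|f_0(w+\mathrm is)|\le f_0(w)e^{2s^2/u(w)^3}$ and $f_0Q^2\le Ce^{-3/(4u)}$. Consequently,
$$f_0(Q^2-1)\le C\eta^2,\qquad f_0Q^2\text{ is negligible on }\{u<4\eta\}.\tag{15}$$

On the interval where $\varpi(y,\cdot)>0$, deform the path of integration into $\theta\pm\mathrm iv(\theta)$. The function $v$ is $1/4$-Lipschitz, and between the two paths $\varpi(y,\cdot)$ is holomorphic and tends to zero at the endpoints. For every entire function $F$ we get
$$\Big|\int F(\theta)\varpi(y,\theta)\,d\theta\Big|\le2\int|F(\theta\pm\mathrm iv(\theta))|\,\varpi(y,\theta)\prod_{j=0}^lQ(y_j-\theta)\,d\theta.\tag{16}$$

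Take $\eta=\sqrt{(\ln n)/k}$, $T=C_1\sqrt{k\ln n}$ and $a=c_1T^{-\alpha}$. The functions $f^\vartheta(w)=f_0(w)(1+a\cos(Tw+\vartheta))$ have mass 1 up to a negligible error. With errors drawn from $f^\vartheta$, the bin has unnormalized density
$$p_\vartheta(y)=\int P_y(T\theta-\vartheta)\,\varpi(y,\theta)\,d\theta,\qquad P_y(s)=\prod_{j=1}^l\big(1+a\cos(Ty_j-s)\big).$$
The trigonometric polynomial $P_y$ has degree at most $k$ and is nonnegative. Each of its coefficients is therefore bounded by its mean, which equals $\frac1{2\pi}\int_0^{2\pi}P_y(T\theta-\vartheta)\,d\vartheta$ for every $\theta$.

Apply (16) to $F(\theta)=e^{\mathrm i\nu T\theta}$ for $0<|\nu|\le k$, integrate over $y$, and substitute $w_j=y_j-\theta$. This gives
$$\int|p_0-p_\pi|\le8k\sup_\vartheta\int e^{-Tv}(f_0Q)(w_0)\prod_{j=1}^l(f^\vartheta Q)(w_j)\,dw .$$
We have $v=\eta$ unless some $u(w_j)<4\eta$. By (15), the right side is at most $8ke^{Ck\eta^2-T\eta}=8kn^{C-C_1}$, plus a negligible term.

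For $C_1$ large, the total variation distance over all $D$ bins tends to zero. After normalization, $f^0$ and $f^\pi$ are even members of $\mathcal F(\alpha,R)$ at distance at least $ca$. The risk is thus at least $c(D/(n\ln n))^\alpha$.

*(d) The dimension near $D_*$.* Put $\gamma'=\gamma(\alpha-1)/(\alpha+1/2)$. Part (b) covers $D\le D_*$, and part (c) covers $\alpha=1$ as well as $D\ge D_*n^{\gamma'}$. It remains to treat $\alpha>1$ and $D_*<D<D_*n^{\gamma'}$. We use the densities of (b) and the prior of (c), with $\eta=\sqrt{L/k}$ and $T=\lceil C_1\sqrt{kL}\rceil$.

In one bin, the likelihood ratio of $P_\omega$ to $P_0$ is $\mathbb E_0[\prod_{j=1}^l(1+h_\omega(\epsilon_j))\mid y]$. Expand the product. By orthogonality, the terms of degree at least two have total second moment at most $Ck^2a^4$, since $ka^2\le k^{1-\alpha}\to0$.

Up to a negligible constant, the linear term is the real part of $F(\theta)=\sum_{j=1}^lg_\omega(y_j-\theta)$. Apply (16) with the minus sign, then Jensen's inequality and (15). Up to a negligible term,
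$$\mathbb E_0\big|\mathbb E_0[F\mid y]\big|^2\le4e^{Ck\eta^2}\Big[k\int f_0Q^2|g_\omega(\cdot+\mathrm i\eta)|^2+k^2\Big|\int f_0Q^2g_\omega(\cdot+\mathrm i\eta)\Big|^2\Big].$$
Now $\|g_\omega(\cdot+\mathrm i\eta)\|_{[-1,1]}\le\sqrt2\,ae^{-T\eta}$, and $\int f_0\,g_\omega(\cdot+\mathrm i\eta)$ is negligible. By (15), the bracket is at most $C(k+k^2\eta^4)a^2e^{-2T\eta}$ plus a negligible term, and $k^2\eta^4=L^2\le k$.

Summing the chi-square divergences of the bins, we obtain
$$\mathrm{KL}(P_\omega,P_0)\le Cna^2\big(e^{(C-2C_1)L}+k^{1-\alpha}\big)+o(1).$$
Finally $na^2\le c_1^2T(D/D_*)^{\alpha+1/2}$, and
$$(D/D_*)^{\alpha+1/2}\le\min\big(e^{(\alpha+1/2)L},\,k^{\alpha-1}\big).$$
So (14) holds for $C_1$ large, and the risk is at least $cT^{-2\alpha}\ge c(D/(nL))^\alpha$. □
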